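# Short Proofs for Clustering Coresets under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchin and Rohde constructed ε-coresets for the $(k,l)$-center objective on $n$ polygonal curves of complexity at most $m$ in $\mathbb{R}^d$, where $k$, $l$ and $d$ are fixed. Their theorem assumes $\delta/\alpha\in\mathcal{O}(n^{1/(2m)})$, where $\alpha$ is the cost of an approximate solution and $\delta$ is the length of its longest edge. We give a short proof under the same assumption, with the smaller cardinality bound $\mathcal{O}(2^m\sqrt n\,(37/\varepsilon)^{dm})$. The coreset is a greedy net of the vertex sequences, and its size is bounded by counting monotone integer sequences and comparing volumes. The same argument handles line segments without the assumption. We also reprove their randomized coreset bound for the discrete $k$-median objective, without computing an approximate clustering.

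## 1 Introduction

In curve clustering one summarizes a set $T$ of polygonal curves by $k$ center-curves. The $(k,l)$-center objective of Driemel et al. [9] allows $l$ vertices per center and measures the largest Fréchet distance from an input-curve to its nearest center. An ε-coreset is a small substitute for $T$ that preserves the cost of every center-set up to a factor of $1\pm\varepsilon$.

The main theorem of Buchin and Rohde [6, Theorem 4.2] provides such a coreset for fixed $k$, $l$ and $d$, of cardinality
$$\mathcal{O}\left(2^{3m}\sqrt n\cdot\frac{l^{12d^2m}}{\varepsilon^{dm}}+2^mm^m\right),$$
provided that $\delta/\alpha\in\mathcal{O}(n^{1/(2m)})$. Here $\alpha$ is the cost of a 6-approximate solution and $\delta$ is the length of its longest edge. Their construction covers the center-curves by cubes, subdivides the cubes into grids, and runs through all combinations of $m$ cells. Its treatment in Rohde's thesis [18, Section 3.2.4] takes about twelve pages.

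We show that no such cover has to be built. We regard each curve as one point of $\mathbb{R}^{dm}$, scan the input once, and keep a curve unless it is close to one kept earlier. The only geometric lemma needed says that a Fréchet ball lies in few norm balls of comparable radius, and it is proved by rounding a reparameterization. Compared with [6, 18], this has three further benefits:

- Line segments and general curves are handled by a single argument.
- The factor $2^{3m}l^{12d^2m}$ drops to $2^m37^{dm}$.
- The term $2^mm^m$ disappears.

The proof is in Sections 3 and 4. It uses no lemma from [6, 18]. The approximation algorithm that defines $\alpha$ and $\delta$ is taken from [5], as it is there.

Section 5 is independent of this proof and treats the discrete $k$-median theorem [6, Theorem 5.1]. The original derives sampling probabilities from a local search that is started at an approximate $(k,l)$-center solution. We read them directly from the pairwise distances.

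**Related Work** For points, thinning the input at a scale set by an approximate solution is a standard technique, cf. [1], and we share this outline with [6]. Greedy nets and the volume bound on their size are folklore. Covers of balls under the *discrete* Fréchet distance appear in [10, 12, 17], and our lemma adapts the idea of counting monotone alignments from that setting. For the continuous distance, the closest result we know is by Conradi et al. [8]. They bound the doubling dimension of curves whose edge lengths are bounded multiples of a fixed unit, by locating the possible end points edge by edge. We need no discretization of the edge lengths.

For the $k$-median objective we use the sensitivity sampling of Langberg and Schulman [14]. Sensitivities are usually bounded through an optimal or approximate clustering, as in the short argument of Varadarajan and Xiao [19]. Our replacement is modeled on the radii of Mettu and Plaxton [15], which Bădoiu et al. [3] used to estimate the cost of facility location without finding a solution. More elaborate methods give a better dependence on $k$ [11] or allow centers outside the input [7, 16]. We do not improve on those results.

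## 2 Preliminaries

As in [6, 18], the parameters $k$, $l$ and $d$ are constants, curves have at least two vertices (so $l,m\ge2$), and we work in the real RAM model.

▶ **Definition 2.1.** The polygonal curve with vertices $v_1,\dots,v_m\in\mathbb{R}^d$ is the map $\tau\colon[0,1]\to\mathbb{R}^d$ that satisfies $\tau\big(\frac{i-1}{m-1}\big)=v_i$ and is affine between these parameters. Its complexity is $m$. We write $\Delta_m$ for the set of curves of complexity at most $m$.

▶ **Definition 2.2.** The Fréchet distance is $d_F(\sigma,\tau)=\inf_f\max_{t\in[0,1]}\|\sigma(f(t))-\tau(t)\|$, where $f$ ranges over the increasing bijections of $[0,1]$. For a finite set $C$ of curves, $d_F(\tau,C)=\min_{c\in C}d_F(\tau,c)$.

The Fréchet distance is a pseudo-metric. For curves of complexities $p$ and $q$ it can be computed in time $\mathcal{O}(pq\log(pq))$ [2]. Repeating a vertex changes no distance, so we assume that all $n$ curves of the input $T$ have exactly $m$ vertices. The *clusters* of a center-set $C$ arise by assigning each curve of $T$ to one nearest center.

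▶ **Definition 2.3.** Let $\operatorname{cost}(T,C)=\max_{\tau\in T}d_F(\tau,C)$. A set $S\subseteq T$ is an ε-coreset for the $(k,l)$-center objective if every $C\subset\Delta_l$ with $|C|=k$ satisfies
$$|\operatorname{cost}(T,C)-\operatorname{cost}(S,C)|\le\varepsilon\operatorname{cost}(T,C).$$

▶ **Definition 2.4.** Let $\Phi(C)=\sum_{\tau\in T}d_F(\tau,C)$. A set $S\subseteq T$ with weights $w_\sigma$ is an ε-coreset for the discrete $k$-median objective if every $C\subseteq T$ with $|C|=k$ satisfies
$$\Big|\Phi(C)-\sum_{\sigma\in S}w_\sigma\, d_F(\sigma,C)\Big|\le\varepsilon\,\Phi(C).$$

▶ **Theorem 2.5** (K. Buchin et al. [5, Corollary 21]). *In time $\mathcal{O}(nm\log m+m^3\log m)$ one can compute a set $\hat C\subset\Delta_l$ of at most $k$ curves whose cost $\alpha=\operatorname{cost}(T,\hat C)$ satisfies $\alpha\le6\operatorname{cost}(T,C)$ for all $C\subset\Delta_l$ with $|C|=k$.*

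This is stated in [5] for $d\ge2$. For $d=1$ one runs the algorithm in the plane and projects the centers onto the line, which does not increase the cost. We denote by $\delta$ the length of a longest edge of a curve in $\hat C$.

## 3 How Far Can Curves Be Treated as Points?

Identify a curve $\tau$ with its vertex sequence $(v_1,\dots,v_m)\in\mathbb{R}^{dm}$, and equip this space with the *vertex norm* $\|\tau\|_V=\max_i\|v_i\|$. For two curves with $m$ vertices, $\tau(t)-\sigma(t)$ is always a convex combination of two differences of corresponding vertices. Hence
$$d_F(\tau,\sigma)\le\|\tau-\sigma\|_V.\tag{1}$$

For line segments equality holds, since end points are matched to end points. This already excludes an isometric embedding into Euclidean space, which is [6, Theorem 3.1]. On a line, the segments with vertex sequences $(1,3)$ and $(1,5)$ are two different metric midpoints of $(0,4)$ and $(2,4)$, whereas Euclidean midpoints are unique.

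For $m\ge3$, inequality (1) cannot be reversed, because inner vertices can slide along a curve. They keep their order while they slide, however, and this is enough for our purpose.

▶ **Lemma 3.1.** *Let $c\in\Delta_l$ have edges of length at most $\delta$, let $\alpha>0$, and put $N=\lfloor l\delta/\alpha\rfloor+1$. The set of curves $\tau\in\mathbb{R}^{dm}$ with $d_F(c,\tau)\le\alpha$ can be covered by $\binom{N+m-2}{m-2}$ balls of radius $3\alpha$ in the vertex norm.*

**Proof.** Let $\tau=(v_1,\dots,v_m)$ be such a curve. Since $d_F(c,\tau)<2\alpha$, there are parameters $0=t_1\le\dots\le t_m=1$ with $\|v_i-c(t_i)\|\le2\alpha$ for all $i$. Put $a_i=\lfloor Nt_i\rfloor$. The map $c$ is $l\delta$-Lipschitz, so
$$\|v_i-c(a_i/N)\|\le2\alpha+l\delta/N\le3\alpha.$$
Thus $\tau$ lies in the ball of radius $3\alpha$ around $\big(c(a_1/N),\dots,c(a_m/N)\big)$. The number of integer sequences $0=a_1\le\dots\le a_m=N$ is $\binom{N+m-2}{m-2}$. ◀

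## 4 Greedy Coresets for the (k, l)-center Objective

We first compute $\hat C$, $\alpha$ and $\delta$ by Theorem 2.5. If $\alpha=0$, then one curve from each non-empty cluster of $\hat C$ gives an exact coreset of cardinality at most $k$, which we find in time $\mathcal{O}(nm\log m)$. Otherwise we put $r=\varepsilon\alpha/6$ and proceed as follows.

> Start with $S=\emptyset$. For each $\tau\in T$ in turn, add $\tau$ to $S$ if $\|\tau-\sigma\|_V>r$ for all $\sigma\in S$.

The scan takes time $\mathcal{O}(nm|S|)$.

*The set $S$ is an ε-coreset.* By (1), every curve of $T$ is within Fréchet distance $r$ of a curve of $S\subseteq T$. For every center-set $C$, the triangle inequality and Theorem 2.5 therefore give
$$0\le\operatorname{cost}(T,C)-\operatorname{cost}(S,C)\le r\le\varepsilon\operatorname{cost}(T,C).$$

*The set $S$ is small.* Consider the members of $S$ in one ball of radius $3\alpha$ in the vertex norm. The balls of radius $r/2$ around them are disjoint and lie in a ball of radius $3\alpha+r/2$. Comparing volumes in $\mathbb{R}^{dm}$, there are at most
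$$\left(\frac{3\alpha+r/2}{r/2}\right)^{dm}=\left(1+\frac{36}{\varepsilon}\right)^{dm}\le\left(\frac{37}{\varepsilon}\right)^{dm}$$
such members. Every curve of $T$ is within Fréchet distance $\alpha$ of a center in $\hat C$. Applying Lemma 3.1 to each center yields
$$|S|\le k\binom{N+m-2}{m-2}\left(\frac{37}{\varepsilon}\right)^{dm},\qquad N=\lfloor l\delta/\alpha\rfloor+1.\tag{2}$$

For $m=2$ the binomial coefficient equals $1$, whatever the value of $\delta/\alpha$. This proves [6, Theorem 4.1].

▶ **Theorem 4.1.** *For $n$ line segments in $\mathbb{R}^d$ and $\varepsilon\in(0,1)$, an ε-coreset for the $(k,2)$-center objective with $\mathcal{O}(\varepsilon^{-2d})$ elements can be computed in time $\mathcal{O}(n\varepsilon^{-2d})$.*

For general $m$, it remains to estimate the binomial coefficient.

▶ **Theorem 4.2.** *Fix any constant $K>0$. Given $n$ polygonal curves of complexity at most $m$ in $\mathbb{R}^d$ and $\varepsilon\in(0,1)$, one can decide in time $\mathcal{O}(nm\log m+m^3\log m)$ whether $\delta\le Kn^{1/(2m)}\alpha$, and report failure if not. If the inequality holds, one can compute an ε-coreset for the $(k,l)$-center objective of cardinality*
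$$\mathcal{O}\left(2^m\sqrt n\,(37/\varepsilon)^{dm}\right)$$
*in total time*
$$\mathcal{O}\left(2^m\,m\,n^{1.5}\,(37/\varepsilon)^{dm}+nm\log m+m^3\log m\right).$$

**Proof.** After applying Theorem 2.5, we test whether $\delta^{2m}\le n(K\alpha)^{2m}$, which takes time $\mathcal{O}(m)$. If the test succeeds, we run the construction above. The case $\alpha=0$ was settled there, so let $\alpha>0$.

Put $x=n^{1/(2m)}\ge1$ and $B=\lceil lK\rceil+1$. Then $B$ is a constant and $N\le Bx$, so
$$\binom{N+m-2}{m-2}=\prod_{i=1}^{m-2}\frac{N+i}{i}\le x^{m-2}\prod_{i=1}^{m-2}\frac{B+i}{i}=x^{m-2}\binom{B+m-2}{m-2}\le2^{B+m}\sqrt n.$$
The cardinality now follows from (2), and the running time from the bound $\mathcal{O}(nm|S|)$ for the scan. ◀

Since $l\ge2$, we have $37^{dm}\le l^{6dm}\le l^{12d^2m}$. Theorem 4.2 therefore implies the cardinality and both running times of [6, Theorem 4.2], for every constant in the assumption $\delta/\alpha\in\mathcal{O}(n^{1/(2m)})$.

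## 5 Sampled Coresets for the discrete k-median Objective

A curve with many close neighbors cannot carry a large share of the cost, because its neighbors pay almost as much as it does. We therefore sample each curve with probability inversely proportional to the size of a suitable neighborhood.

Let $J$ be the set of powers of two in $\{1,\dots,n\}$. For $\tau\in T$ and $j\in J$, let $D(\tau,j)$ be the sum of the distances from $\tau$ to its $j$ nearest curves in $T$. We count $\tau$ itself, so $D(\tau,1)=0$. For $\lambda\ge0$ put
$$j_\lambda(\tau)=\max\{j\in J: D(\tau,j)\le\lambda\},\qquad W(\lambda)=\sum_{\tau\in T}\frac1{j_\lambda(\tau)}.$$
The function $W$ is non-increasing. Its value does not change when $\lambda$ is rounded down to an entry of the table $D$. Let $\mu$ be the smallest entry with $W(\mu)\le2k+2$.

▶ **Lemma 5.1.** *The entry $\mu$ exists, and $j_\mu(\tau)\,d_F(\tau,C)\le3\Phi(C)$ for every $\tau\in T$ and every set $C$ of $k$ curves.*

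**Proof.** Fix $C$, write $\Phi=\Phi(C)$, and let $P_\tau$ be the cluster of $C$ that contains $\tau$. Take the largest $j\in J$ with $j\le|P_\tau|$ and $j\,d_F(\tau,C)\le\Phi$. Note that $j=1$ qualifies.

Each $\sigma\in P_\tau$ satisfies $d_F(\tau,\sigma)\le d_F(\tau,C)+d_F(\sigma,C)$. Summing over any $j$ members of $P_\tau$ gives $D(\tau,j)\le2\Phi$. Since $2j$ violates one of the two conditions on $j$, we get
$$\frac1{j_{2\Phi}(\tau)}\le\frac1j\le\frac2{|P_\tau|}+\frac{2\,d_F(\tau,C)}{\Phi},$$
where $0/0$ is read as $0$. Summing over $\tau$ gives $W(2\Phi)\le2k+2$. Hence $\mu$ exists and $\mu\le2\Phi$.

Finally, sum the inequality $d_F(\tau,C)\le d_F(\tau,\sigma)+d_F(\sigma,C)$ over the $j_\mu(\tau)$ curves $\sigma$ nearest to $\tau$. This gives $j_\mu(\tau)\,d_F(\tau,C)\le\mu+\Phi\le3\Phi$. ◀

We now draw $s=\lceil18(k+1)^2\varepsilon^{-2}\ln(6n^k)\rceil$ curves independently from the distribution
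$$\psi(\tau)=\frac{1}{W(\mu)\,j_\mu(\tau)}.$$
Each draw of $\tau$ adds $1/(s\,\psi(\tau))$ to its weight. These are the usual importance weights of [14]. The informal description in [6] mentions equal weights, but the theorem there does not prescribe them.

▶ **Theorem 5.2.** *For $n\ge\max\{k,2\}$ polygonal curves of complexity at most $m$ and $\varepsilon\in(0,1)$, this weighted sample is an ε-coreset for the discrete $k$-median objective with probability at least $2/3$. It has $\mathcal{O}(\ln(n)/\varepsilon^2)$ elements and can be computed in time $\mathcal{O}(n^2m^2\log m+\ln^2(n)/\varepsilon^2)$.*

**Proof.** Fix $C$ and write $\Phi=\Phi(C)$. If $\Phi=0$, the sample has cost $0$ as well, so assume $\Phi>0$. The weighted cost of the sample is the average of $s$ independent copies of $X=d_F(\tau,C)/\psi(\tau)$, where $\tau$ is drawn from $\psi$. We have $\mathbb{E}X=\Phi$, and Lemma 5.1 gives $0\le X\le6(k+1)\Phi$.

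By Hoeffding's inequality [13], an average of $s$ independent variables in $[0,b]$ deviates from its mean by more than $t$ with probability at most $2\exp(-2st^2/b^2)$. So the error for $C$ exceeds $\varepsilon\Phi$ with probability at most
$$2\exp\left(-\frac{s\varepsilon^2}{18(k+1)^2}\right)\le\frac1{3n^k}.$$
A union bound over the at most $n^k$ center-sets proves the first claim.

Computing all pairwise distances takes time $\mathcal{O}(n^2m^2\log m)$. For each $\tau$, we select its $\max J$ smallest distances and then repeatedly keep the smaller half. With linear-time selection [4], this gives all values $D(\tau,\cdot)$ in time $\mathcal{O}(n)$. The table has $\mathcal{O}(n\log n)$ entries and one pass over it evaluates $W$, so sorting and binary search find $\mu$ in time $\mathcal{O}(n\log^2n)$. Each of the $s$ draws takes time $\mathcal{O}(\log n)$, by binary search in the prefix sums of $\psi$. ◀
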